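# Lexicographic Flow by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kozen showed that a lexicographically maximum flow in a bipartite network with prioritized edges can be found by a sequence of ordinary max flow computations. We give a short proof. When no node is required in advance to be saturated, one max flow and one vertex cover per priority class suffice, and a single vector inequality shows that the result is optimal. Arbitrary saturation requirements are handled by repeating the same step at most $n+2$ times per class, where $n$ is the size of the smaller side of the graph.

## 1 Introduction

In a *transportation problem*, producers ship to consumers along the edges of a bipartite graph, subject to a capacity at each node. In the *lexicographic flow problem* of Kozen [6], the edges fall into $r$ priority classes, and any gain in one class outweighs all losses in the classes below it. Some nodes, called *anchors*, may also be required to operate at capacity.

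The main theorem of [6], Theorem 4.7, states that an iterative algorithm with one max flow per class and no edge weights solves this problem. Its proof studies the set of all max flows. It classifies the edges that no max flow uses by means of strongly connected components, and then builds a min cut from the nodes that every max flow saturates. (A separate theorem of [6], on encoding priorities by weights, is not our subject.)

With unit capacities and no anchors, this is the *rank-maximal matching* problem. Irving, Kavitha, Mehlhorn, Michail, and Paluch [4] solve it by alternately augmenting a matching and pruning the graph, guided by the Dulmage–Mendelsohn decomposition. Paluch [9] extends the method to capacities, and Nasre, Nimbhorkar, and Pulath [8] give a version based on min cuts. These proofs show, stage by stage, that pruning destroys no optimal solution and that augmenting spoils no earlier class. Closest to our treatment is that of Michail [7], who obtains a simpler algorithm by implicitly solving a matching problem with exponential weights. He builds on the decomposition theorem of Kao, Lam, Sung, and Ting [5], in which vertex covers are subtracted from edge weights.

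We take the augment-and-prune scheme and the use of covers from this work. Our contribution is the proof. We record for each edge how many of its endpoints lie in each cover, and compare that vector with one describing its priority. Summing over the edges proves optimality in one step. The argument needs no decomposition theorem, no weights, and no induction on optimal solutions. It is weak duality with vectors in place of numbers; vector values have been used for related problems, for example in [1].

Although Theorem 4.7 of [6] mentions an anchor set $M$, the algorithm there starts with no anchors, and its proof concerns $M=\varnothing$. We prove that case with the same number of max flows. We also solve the problem for arbitrary $M$, using more of them.

Section 2 fixes notation. Section 3 contains the short proof, which consists of Lemma 3.1 and Theorem 3.2. Two independent supplements follow. Section 4 treats arbitrary anchors, and Section 5 shows that Lemma 3.1 also justifies the particular pruning rule of [6].

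## 2 Problem Statement

An instance consists of a bipartite graph $(U,V,E)$, a positive real capacity $c(x)$ for each node $x$, a set $M$ of anchors, and a partition of $E$ into nonempty classes $A_1,\dots,A_r$, listed from highest priority to lowest.

A *flow* is a map $f:E\to\mathbb R_{\ge0}$ whose *load* $f(x)=\sum_{e\ni x}f(e)$ is at most $c(x)$ at every node. It *saturates* $x$ if $f(x)=c(x)$, and it is *feasible* if it saturates every anchor. It is a flow *on* $H\subseteq E$ if it vanishes outside $H$. We write $f(H)=\sum_{e\in H}f(e)$ and call $|f|=f(E)$ the *value* of $f$.

For a set $C$ of nodes, let $c(C)$ be its total capacity and $|e\cap C|$ the number of endpoints of $e$ in $C$. Counting in two ways gives

$$\sum_{e} f(e)\,|e\cap C| \;=\; \sum_{x\in C}f(x)\;\le\; c(C), \tag{2.1}$$

with equality iff $f$ saturates $C$.

Let $f$ be a flow on $H$. An *alternating path* in $H$ is a simple path that goes *forward*, from $U$ to $V$, along edges of $H$, and *backward* along edges of positive flow. It is *augmenting* if it leads from an unsaturated node of $U$ to an unsaturated node of $V$. From flow theory we use only that max flows can be computed efficiently, and that a flow has maximum value iff it has no augmenting path [2].

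### 2.1 Profiles

For $a,a'\in\mathbb R^r$, write $a<_{\rm lex}a'$ if the first nonzero entry of $a'-a$ is positive. Lexicographic inequalities can be added and multiplied by positive scalars, just like inequalities between numbers.

A feasible flow is *lexicographically maximum* if it maximizes $(f(A_1),\dots,f(A_r))$ in this order among feasible flows. Put $B_i=A_1\cup\dots\cup A_i$. Taking partial sums does not change the first nonzero entry of a vector, so we may instead maximize the *profile*

$$p(f)=(f(B_1),\dots,f(B_r))=\sum_e f(e)\,b(e).$$

Here $b(e)\in\{0,1\}^r$ has $i$th entry $b_i(e)=1$ iff $e\in B_i$.

## 3 An Iterative Cover-Based Algorithm

### 3.1 Finding a Cover

Our only subroutine is the familiar construction behind Kőnig's theorem.

**Lemma 3.1** *Given a flow $f$ on $H$, one max flow computation and linear additional time yield a flow $f'$ on $H$ and a set $C$ of nodes such that*

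(i) *$f'$ saturates $C$ and every node that $f$ saturates;*

(ii) *$|e\cap C|\ge1$ for all $e\in H$, with equality if $f'(e)>0$.*

*Proof.* Build a network with arcs $s\to u$ of capacity $c(u)-f(u)$ for $u\in U$ and arcs $v\to t$ of capacity $c(v)-f(v)$ for $v\in V$. For each $e=(u,v)\in H$, add an arc $u\to v$ of infinite capacity and an arc $v\to u$ of capacity $f(e)$. Find a max flow from $s$ to $t$, and add its net flow along each edge to $f$. The result $f'$ is a flow on $H$ with no augmenting path, and no load has decreased.

Let $R$ consist of the nodes of $U$ unsaturated by $f'$ and all nodes reachable from them by alternating paths. Put $C=(U-R)\cup(V\cap R)$. The nodes of $U-R$ are saturated by definition, and those of $V\cap R$ because there is no augmenting path. This gives (i). For $e=(u,v)\in H$, if $u\in R$ then $v\in R$, and the converse holds when $f'(e)>0$. This gives (ii). □

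### 3.2 The Algorithm

Suppose that $M=\varnothing$ and put $f_0=0$. More generally, $M$ may be any anchor set for which we are given a feasible flow $f_0$ on $A_1$. Put $E_0=E$, and for $i=1,\dots,r$ do the following.

1. Apply Lemma 3.1 to $f_{i-1}$ and $H=E_{i-1}\cap B_i$, obtaining $f_i$ and $C_i$.
2. Put $E_i=\{e\in E_{i-1} : |e\cap C_i|=b_i(e)\}$.

By (ii), step 2 keeps every edge used by $f_i$. Thus $f_i$ is a flow on $E_i\cap B_i$, and the next stage is well defined. The total cost is $r$ max flow computations and linear additional time per stage.

**Theorem 3.2** *If $f_0$ is a feasible flow on $A_1$, in particular if $M=\varnothing$ and $f_0=0$, then $f_r$ is a lexicographically maximum flow.*

*Proof.* Let $k(e)=(|e\cap C_1|,\dots,|e\cap C_r|)$. If $e\in E_r$, then $b(e)=k(e)$. Otherwise the two vectors first differ at the stage $i$ that deletes $e$. At that stage $|e\cap C_i|\ge b_i(e)$, by (ii) if $e\in B_i$ and trivially if not, so $b(e)<_{\rm lex}k(e)$. Together with (2.1), this gives, for every flow $g$,

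$$p(g)=\sum_e g(e)\,b(e)\;\le_{\rm lex}\;\sum_e g(e)\,k(e)\;\le_{\rm lex}\;(c(C_1),\dots,c(C_r)). \tag{3.1}$$

Now $f_r$ is a flow on $E_r$, and by (i) it saturates $M$ and every $C_i$. It is therefore feasible and attains equality in both places. □

The equality case of (3.1) also describes all the solutions: a feasible flow is lexicographically maximum iff it is a flow on $E_r$ and saturates $C_1\cup\dots\cup C_r$. So the safety of pruning is a consequence of the proof, and need not be established beforehand.

## 4 Arbitrary Anchors

General anchors need an additional argument, both here and in [6]. Take unit capacities, $A_1=\{(u,v)\}$, $A_2=\{(u,v')\}$, and $M=\{v'\}$. Started without anchors, the algorithm of [6] returns the infeasible flow on $(u,v)$. Started with the anchor $v'$, it has no feasible flow at its first stage.

We handle this by applying Lemma 3.1 several times per class. The procedure is the primal-dual method of Ford and Fulkerson [2] for costs 0 and 1. Passing the tight edges from one objective to the next is the approach taken for matchings by Huang, Kavitha, Mehlhorn, and Michail [3].

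Let $n=\min(|U|,|V|)$. Add a producer $u^*$ of capacity $c(V)$ and a consumer $v^*$ of capacity $c(U)$. Join them to each other, and join each to the unanchored nodes of the opposite side. The new edges belong to no class. Both sides now have total capacity $T=c(U)+c(V)$. Call a flow in the enlarged graph *perfect* if it saturates every node, or equivalently has value $T$.

The feasible flows of the instance are exactly the restrictions of perfect flows to $E$. Indeed, such a restriction is feasible because no new edge meets an anchor. Conversely, a feasible flow $g$ becomes perfect when we put $c(x)-g(x)$ on the new edge at each unanchored node $x$ and $|g|$ on $(u^*,v^*)$.

**Lemma 4.1** *Let $F$ and $B$ be sets of edges of the enlarged graph, and suppose there is a perfect flow on $F$. At most $n+2$ applications of Lemma 3.1 yield a set $H\subseteq F$ and a perfect flow on $H$, such that the perfect flows on $H$ are exactly the perfect flows $g$ on $F$ that maximize $g(B)$.*

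*Proof.* Give each $e\in F$ a counter $d(e)$, initially 0 if $e\in B$ and 1 otherwise. Starting from $f=0$, repeat the following.

1. Apply Lemma 3.1 to $f$ and $H=\{e\in F: d(e)=0\}$, obtaining a new $f$ and a set $C$.
2. If $f$ is perfect, stop. Otherwise add $|e\cap C|-1$ to every $d(e)$.

By (ii), the counters stay nonnegative, and they stay 0 on the edges used by $f$.

For a perfect flow $g$ on $F$, the sum $\sum_e d(e)g(e)$ is initially $T-g(B)$. By (2.1), each update changes it by $c(C)-T$, which does not depend on $g$. Its minimizers are therefore always the maximizers of $g(B)$. When we stop, its minimum is 0, attained exactly by the perfect flows on $H$.

It remains to count the rounds. Just after the $j$th update, $f$ is not perfect, so it has an augmenting path in $F$. Fix this path, and let $D$ be the sum of the counters on its forward edges minus the sum on its backward edges. Initially $D\le n+1$, since the forward edges are disjoint. Now $D\ge0$, since the backward edges are used by $f$.

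By (i), the two ends of the path have never belonged to a set $C$. Each interior node lies on one forward and one backward edge, and there is one more forward edge than backward. Hence every update lowered $D$ by exactly 1. Thus $j\le n+1$, and there are at most $n+2$ rounds. □

**Theorem 4.2** *For any anchor set $M$ that admits a feasible flow, a lexicographically maximum flow can be found with at most $r(n+2)$ max flow computations and linear additional time for each.*

*Proof.* Let $F_0$ be the edge set of the enlarged graph. For $i=1,\dots,r$, apply Lemma 4.1 to $F_{i-1}$ and $B_i$ to obtain $F_i$. The perfect flows on $F_r$ are those that maximize $g(B_1)$, subject to that $g(B_2)$, and so on. Restrict the last flow found to $E$. □

The counters never exceed $n+2$, so no large numbers are introduced. The instance is infeasible iff the first call fails to stop within $n+2$ rounds.

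## 5 Kozen's Pruning Rule

The algorithm of [6] prunes differently from ours. For completeness, we derive its correctness from Lemma 3.1 as well.

It starts from $E_0=E$ and $M_0=M=\varnothing$. At stage $i$, let $P_i$ be the set of flows on $H=E_{i-1}\cap B_i$ that saturate $M_{i-1}$. Let $P_i^*$ be the set of its members of maximum value, and choose any $f_i\in P_i^*$. An edge of $H$ is *useless* if no member of $P_i^*$ uses it, and a node is *critical* if every member saturates it.

The useless edges are discarded, as the cut construction in [6] presupposes. From each connected component of what remains of $(U,V,H)$, one side consisting entirely of critical nodes is chosen. Let $M'$ be the union of these sides and put $M_i=M_{i-1}\cup M'$. Then $E_i$ is $E_{i-1}$ without the useless edges and without the edges outside $B_i$ that meet $M_i$.

**Theorem 5.1** *For $M=\varnothing$, these choices are always possible, and $f_r$ is lexicographically maximum.*

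*Proof.* Let $L_i$ be the set of flows on $E_i$ that saturate $M_i$, so that $L_0$ contains all flows. We show that if $L_{i-1}$ is nonempty, then stage $i$ is well defined and $L_i$ is the set of maximizers of $g(B_i)$ in $L_{i-1}$. This suffices, since $P_r=L_{r-1}$ and hence $f_r\in L_r$.

We have $P_i\subseteq L_{i-1}$. Conversely, the restriction to $B_i$ of any $g\in L_{i-1}$ lies in $P_i$, because no edge of $E_{i-1}-B_i$ meets $M_{i-1}$. So $P_i$ is nonempty, and $g$ is a maximizer iff its restriction lies in $P_i^*$.

Apply Lemma 3.1 to a member of $P_i$, obtaining $f'\in P_i$ and $C$. Every $h\in P_i$ satisfies $|h|\le\sum_e h(e)|e\cap C|\le c(C)$, with equality for $f'$ and therefore for all of $P_i^*$. Thus the nodes of $C$ are critical, and each edge of $H$ that is not useless meets $C$ exactly once. It follows that $C$ contains a whole side of each component, so $M'$ can be chosen.

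Any such $M'$ also consists of critical nodes and meets each of these edges exactly once. By (2.1), the maximum value is $c(M')$, and $h\in P_i$ lies in $P_i^*$ iff it avoids the useless edges and saturates $M'$. Finally, the restriction of $g$ saturates $M'$ iff $g$ saturates $M'$ and uses no edge outside $B_i$ that meets $M'$. Hence $g$ is a maximizer iff $g\in L_i$. □
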